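\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {0.8ex plus 0.2ex minus 0.1ex}{-0.5em}{\normalfont\bfseries}}
\makeatother

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
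\newcommand{\vol}{\operatorname{vol}}
\newcommand{\partialC}{\partial^{\mathrm C}}
\numberwithin{equation}{section}

\title[Late Restarts of Flow Matching]{Late Restarts of Flow Matching:
Distance Geometry for Arbitrary Compactly Supported Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Flow matching carries noise to data along an ordinary differential equation.
Biccari, Huang, Liu, and Zuazua showed that, for a finite training set, a
trajectory restarted late follows the straight contraction toward the nearest
sample for all remaining times. We extend this result to every compactly
supported data law, with no assumption on its dimension, density, or geometry.
On a compact set of starting states without ties, the approximation fails only
on a set whose volume is exponentially small in the inverse squared restart
noise. This set can be nonempty even for a convex support. It is empty for
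subanalytic supports and supports of positive reach with a polynomial lower
mass bound, and for these we find the optimal uniform rate. For Gaussian
restarts, the square-root Wasserstein rate known for finite sets holds on any
compact support whose balls of radius $r$ have mass at least $e^{-C/r}$, and
the power of $r$ in this condition is optimal. Under a polynomial mass bound,
dilating the nearest-point query doubles the Wasserstein exponent, up to a
logarithm that cannot be removed. The main tool is an exponential moment of the
kinetic action, taken at a nearly critical exponent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A generative flow ends its motion on the set that carries the data. That set
may be a list of training samples, but it may also be a surface, a union of
pieces of different dimensions, or a fractal. Suppose that the flow is switched
on shortly before its terminal time, at a state that need not be close to the
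data. One would like to know which data point it selects, and by what route it
gets there.

We study this question for flow matching with linear interpolation between
independent Gaussian and data samples \cite{lipman,rectified}. Up to a change
of variables, this is the probability flow of score-based diffusion
\cite{song,wan}. Let $\Y$ be the support of the data law and $P(x)$ the point
of $\Y$ nearest to $x$. The natural candidate for the route is
\[
 F_s(x)=P(x)+e^{-s/2}\bigl(x-P(x)\bigr),\qquad s\ge0 .
\]
Write $Z^{\ell,x}$ for the exact trajectory started from $x$ when the noise
scale is $e^{-\ell/2}$. For the uniform law on a finite set, Biccari, Huang,
Liu, and Zuazua \cite[Theorem~3.1(ii)]{BHLZ} proved that
\begin{equation}\label{eq:known}
 \sup_{x\in K}\sup_{s\ge0}|Z_s^{\ell,x}-F_s(x)|\le C_K\exp(-c_Ke^\ell)
\end{equation}
for large $\ell$, on every compact set $K$ without nearest-point ties. They
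deduced the Wasserstein rate $e^{-\ell/4}$ for Gaussian restarts, and proposed
continuous supports as a further direction.

The proof of \eqref{eq:known} rests on the gap between the nearest and the
second nearest site, which keeps each reference path at a positive distance
from the ties. A continuous support has no such gap. Ties may accumulate at the
endpoint of the path, and may even be dense in an open set. Convergence of the
velocity field then gives no control over an infinite time interval.

Our main result, Theorem~\ref{thm:main}, covers every compactly supported law.
For each compact $K$ without ties and each $\delta>0$, it gives
\[
 \vol\Bigl\{x\in K:\ \sup_{s\ge0}|Z_s^{\ell,x}-F_s(x)|>\delta\Bigr\}
 \le(2\pi)^{d/2}\exp(-c_{K,\delta}\,e^\ell)
\]
for large $\ell$. The argument is variational. Off a very small set of starting
states, the kinetic action of a trajectory barely exceeds the squared distance
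from its start to $\Y$. A path that reaches $\Y$ with so little action must be
almost straight, and must end at an almost nearest point. Exceptional states do
occur: we construct a law whose support is a rectangle and for which one fixed
state fails at every restart time. If the support is subanalytic or has
positive reach, and small balls have polynomial mass, there are no exceptions
on compact sets away from the ties, and the uniform error is
$O(\sqrt\ell\,e^{-\ell/2})$. This rate is optimal. At isolated points of the
support we recover \eqref{eq:known}, with the optimal range of constants $c_K$.

For ensembles, Corollary~\ref{cor:macro} bounds the all-time Wasserstein error
through the mass of small balls alone. The rate $e^{-\ell/4}$ holds whenever
balls of radius $r$ have mass at least $\exp(-C/r)$. It can fail under the
bound $\exp(-Cr^{-\beta})$ for every $\beta>1$. Under a polynomial mass bound,
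replacing $P(x)$ by the projection of a slightly dilated point improves the
rate to $\sqrt\ell\,e^{-\ell/2}$. This last estimate improves on \cite{BHLZ}
already for finite training sets.

\paragraph{Relation to earlier work.}
The closest result is \cite{BHLZ}, from which we take the restart problem and
the reference paths. The first part of its main theorem identifies the limiting
field as a Clarke subdifferential. That identification is already available for
compactly supported laws from Liu and Zuazua \cite[Theorem~2.1]{LZ26}, so we
address only the all-time approximation. For general compact data,
\cite[Theorem~2.3]{LZ26} places the accumulation points of every trajectory
among the equilibria, and \cite[Theorem~3.7(i)]{LZ25} shows that almost every
trajectory ends on the support. Wan, Wang, Mishne, and Wang \cite{wan} prove
convergence of the denoiser to the projection, and terminal rates under
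positive reach and a polynomial mass bound. Cai, Su, and Wang \cite{cai} obtain
attraction to neighborhoods of dilated clusters. Alieva, Iyer, Novikov, and
Ryzhik \cite{alieva} prove support recovery on manifolds for stochastic
samplers with inexact scores. These results concern the field or the approach
to the support, whereas ours identify the selected point and the whole path.
The view of denoising as an approximate projection is developed in
\cite{permenter}.

Several ingredients are borrowed. Jensen's inequality for the marginal velocity
underlies the convex cost bounds for rectified flow \cite{rectified}, and an
exponential moment of the score, at a fixed exponent, is used in \cite{LZ25}.
The step added here is to apply such a moment to the action and to let the
exponent approach its critical value as the noise vanishes. It then cancels the
Gaussian weight of the noisy data law and gives information far in the tails of
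that law. The dissipation of the smoothed squared distance comes from
\cite{LZ26}. Our bound on almost nearest points is a relative of the stability
estimates for projections and convex gradients in \cite{CCM,CDM}. The length
estimate combines the classical argument of \L{}ojasiewicz with the
approximation of subgradients due to Br\o ndsted and Rockafellar \cite{BR}.

\paragraph{Organization of the paper.}
Section~\ref{sec:flows} fixes the equations. The results are stated in
Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, except for
the examples showing optimality, which occupy Section~\ref{sec:examples}.
Section~\ref{sec:conclusions} concludes.

\section{The exact dynamics in two coordinate systems}\label{sec:flows}

Let $\mu$ be a probability measure on $\R^d$ with compact support $\Y$ of
diameter $D_\Y>0$. (For a single point, the exact and reference paths
coincide.) Let $D\sim\mu$ and $G\sim\gamma_d:=\mathcal N(0,I_d)$ be
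independent. Lebesgue measure is denoted by $\vol$, and the quadratic
Wasserstein distance by $W_2$.

\subsection{Probability flow in the noise variable}
For $\sigma>0$, the density of $D+\sigma G$ is
\begin{equation}\label{eq:density}
 \rho_\sigma(z)=\frac{e^{-\Phi_\sigma(z)/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}},
 \qquad
 \Phi_\sigma(z)=-2\sigma^2\log\int e^{-|z-y|^2/(2\sigma^2)}\,\mu(\dd y).
\end{equation}
The conditional law of $D$ given $D+\sigma G=z$, and its mean, are
\[
 \pi_{\sigma,z}(\dd y)
 =e^{(\Phi_\sigma(z)-|z-y|^2)/(2\sigma^2)}\mu(\dd y),
 \qquad \bar y_\sigma(z)=\int y\,\pi_{\sigma,z}(\dd y).
\]
The probability flow started from $\xi$ at noise level $\eps$ solves, for
$0<\sigma\le\eps$,
\begin{equation}\label{eq:pf}
 \frac{\dd z_\sigma}{\dd\sigma}=v_\sigma(z_\sigma),\quad z_\eps=\xi,
 \qquad
 v_\sigma(z)=\frac{z-\bar y_\sigma(z)}\sigma=\E[G\mid D+\sigma G=z].
\end{equation}
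The Jacobian of $\bar y_\sigma$ is $\sigma^{-2}$ times the covariance of
$\pi_{\sigma,z}$. Hence $v_\sigma$ is globally Lipschitz, locally uniformly in
$\sigma>0$, and \eqref{eq:pf} is well posed. Since
$v_\sigma=-\sigma\nabla\log\rho_\sigma$, the heat equation reads
$\partial_\sigma\rho_\sigma+\nabla\cdot(v_\sigma\rho_\sigma)=0$. Thus
$\xi\sim\rho_\eps$ implies $z_\sigma\sim\rho_\sigma$. We also use the
logarithmic form
\begin{equation}\label{eq:log}
 \zeta(\tau)=z_\sigma,\qquad \sigma=\eps e^{-\tau},\qquad
 \dot\zeta=\bar y_\sigma(\zeta)-\zeta,\qquad\tau\ge0 .
\end{equation}

\subsection{Restarted flow matching}
Put $\bar y^F_t(x)=\E[D\mid(1-t)G+tD=x]$. Exact flow matching is the equation
$\dd X_t/\dd t=(\bar y^F_t(X_t)-X_t)/(1-t)$. In the clock
$t_\ell=1-e^{-\ell/2}$ of \cite{BHLZ}, its restart from $x$ at time $\ell$ is
\begin{equation}\label{eq:restart}
 \dot Z^{\ell,x}_s=\tfrac12\bigl(\bar y^F_{t_{\ell+s}}(Z^{\ell,x}_s)
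 -Z^{\ell,x}_s\bigr),\qquad Z^{\ell,x}_0=x .
\end{equation}
Throughout, $\ell\ge3$ and
\begin{equation}\label{eq:eps}
 \eps=\frac{1-t_\ell}{t_\ell},\qquad \xi=\frac x{t_\ell}=(1+\eps)x .
\end{equation}
Then $\eps\le1/3$, $e^{-\ell}\le\eps^2\le2e^{-\ell}$, and $\eps^2e^\ell\to1$ as
$\ell\to\infty$. The next statement is the standard correspondence between the
two flows \cite{wan,BHLZ}, written in the form that we need.

\begin{proposition}[Correspondence of straight paths]\label{prop:corr}
Let $t=t_{\ell+s}$ and $\sigma=(1-t)/t$. Then $Z_s^{\ell,x}=tz_\sigma$, and
for every $p\in\R^d$,
\begin{equation}\label{eq:corr}
 Z_s^{\ell,x}-p-e^{-s/2}(x-p)
 =t\Bigl(z_\sigma-p-\frac\sigma\eps(\xi-p)\Bigr).
\end{equation}
If $p\in\Y$, this vector has norm at most $D_\Y$.
\end{proposition}

\section{The squared-distance limit for general data}\label{sec:results}

\paragraph{Projections and ties.}
Set
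\[
 \Phi(x)=\dist(x,\Y)^2,\qquad
 \psi(x)=\tfrac12\bigl(|x|^2-\Phi(x)\bigr)
 =\max_{y\in\Y}\bigl(\langle x,y\rangle-\tfrac12|y|^2\bigr).
\]
The function $\psi$ is convex, and $\partial\psi(x)$ is the convex hull of the
points of $\Y$ nearest to $x$. The Clarke subdifferential of $\Phi$ is
$\partialC\Phi(x)=2(x-\partial\psi(x))$. Let $\Sigma$ be the set of states with
more than one nearest point. It is the set where $\psi$ is not differentiable,
so it is a Borel null set, but it need not be closed. Off $\Sigma$, the
projection $P=\nabla\psi$ is continuous. We compare \eqref{eq:restart} with the
two paths
\[
 F_s(x)=P(x)+e^{-s/2}\bigl(x-P(x)\bigr),\qquad
 F^\ell_s(x)=P(\xi)+e^{-s/2}\bigl(x-P(\xi)\bigr),
\]
both defined for almost every $x$. The second selects the point $y\in\Y$ for
which $t_\ell y$ is nearest to $x$.

\paragraph{Local mass.}
By compactness, $\kappa(r)=\inf_{y\in\Y}\mu(\overline B(y,r))$ is positive for
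every $r>0$. Define
\[
 \eta(\sigma)=\sigma^2+\inf_{0<r\le1}
 \Bigl\{r+\sigma^2\log\frac1{\kappa(r)}\Bigr\},
 \qquad \eta_\ell=\eta(\eps).
\]
Then $\eta_\ell\to0$ as $\ell\to\infty$, for every $\mu$.

\paragraph{Tame data.}
Part (iii) of the theorem, and only that part, uses two further conditions:
\begin{enumerate}[leftmargin=2.5em]
\item[(M)] There are $c>0$ and $k\ge0$ with $\kappa(r)\ge cr^k$ for $0<r\le1$.
\item[(L)] There are $c,r_0>0$ and $\theta\in[\frac12,1)$ such that
$|w|\ge c\,\Phi(z)^\theta$ whenever $\Phi(z)\le r_0$ and $w\in\partialC\Phi(z)$.
\end{enumerate}
Under (M), the choice $r=\sigma^2$ gives
\begin{equation}\label{eq:etaM}
 \eta(\sigma)\le C\sigma^2\log(1/\sigma),\qquad0<\sigma\le1/3 .
\end{equation}
Condition (L) holds with $\theta=1/2$ if $\Y$ has positive reach, because then
$|\nabla\Phi|=2\Phi^{1/2}$ near $\Y$. It holds with some $\theta$ if $\Y$ is
subanalytic, by the \L{}ojasiewicz inequality for Clarke subgradients of
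subanalytic functions \cite{BDLS}. Corners, cusps, crossings, and pieces of
different dimensions are therefore allowed.

\begin{theorem}[Late restarts for compactly supported data]\label{thm:main}
For every compactly supported law $\mu$, the restarts \eqref{eq:restart} have
the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Straight paths to almost nearest points.}
For each $\ell\ge3$ and $r>0$ there is a set $E_{\ell,r}\subset\R^d$ with
\[
 \vol(E_{\ell,r})\le(2\pi)^{d/2}\exp(-re^\ell/4)
\]
such that, for $x\notin E_{\ell,r}$, the limit
$y^*=\lim_{s\to\infty}Z^{\ell,x}_s$ exists, lies in $\Y$, and satisfies
\begin{multline}\label{eq:straight}
 \bigl(|\xi-y^*|^2-\Phi(\xi)\bigr)
 +4\sup_{s\ge0}\bigl|Z^{\ell,x}_s-y^*-e^{-s/2}(x-y^*)\bigr|^2\\
 \le4\bigl(1+\dist(\xi,\Y)\bigr)^2\eta_\ell+2r .
\end{multline}

\item \textbf{All-time convergence off an exponentially small set.}
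Let $K\subset\R^d\setminus\Sigma$ be compact and $\delta>0$. There is $c>0$
such that, for all large $\ell$,
\[
 \vol\Bigl\{x\in K:\ \sup_{s\ge0}|Z_s^{\ell,x}-F_s(x)|>\delta\Bigr\}
 \le(2\pi)^{d/2}\exp(-ce^\ell).
\]

\item \textbf{Uniform convergence for tame data.}
Assume \textup{(M)} and \textup{(L)}, and let
$K\subset\R^d\setminus\overline\Sigma$ be compact. There is $C_K$ such that,
for all large $\ell$,
\begin{equation}\label{eq:tame}
 \sup_{x\in K}\sup_{s\ge0}|Z_s^{\ell,x}-F_s(x)|\le C_K\sqrt\ell\,e^{-\ell/2}.
\end{equation}

\item \textbf{The exponent at isolated points.}
Let $K\subset\R^d\setminus\Sigma$ be compact and nonempty, with $P(x)$ isolated
in $\Y$ for each $x\in K$. Then
$g_K=\min_{x\in K}\{\dist(x,\Y\setminus\{P(x)\})^2-\Phi(x)\}$ is positive, and
for every $0<c<g_K/2$ and all large $\ell$,
\[
 \sup_{x\in K}\sup_{s\ge0}|Z_s^{\ell,x}-F_s(x)|\le\exp(-ce^\ell).
\]
If $\Y$ has two points, this fails for every $c>g_K/2$.
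\end{enumerate}
\end{theorem}

Both terms on the left of \eqref{eq:straight} are nonnegative. Part (i) is
nonasymptotic and applies on all of $\R^d$, arbitrarily close to the ties.
Part (iv) contains \eqref{eq:known}; the constant $c_K$ obtained in \cite{BHLZ}
is at most $g_K/4$.

\begin{corollary}[Microscopic convergence]\label{cor:micro}
Under \textup{(M)} and \textup{(L)}, every exact flow-matching trajectory that
has an accumulation point in $\Y$ as $t\to1^-$ converges to that point.
\end{corollary}

For a restart law $q$ with a density and a finite second moment, write
$\mathcal Z^\ell_s(x)=Z^{\ell,x}_s$ and
\[
 \mathcal W_q(\ell)=\sup_{s\ge0}
 W_2\bigl((\mathcal Z_s^\ell)_\#q,(F_s)_\#q\bigr),\qquad
 \widetilde{\mathcal W}_q(\ell)=\sup_{s\ge0}
 W_2\bigl((\mathcal Z_s^\ell)_\#q,(F^\ell_s)_\#q\bigr).
\]

\begin{corollary}[Macroscopic convergence and rates]\label{cor:macro}
For every compactly supported $\mu$ and every such $q$,
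$\mathcal W_q(\ell)\to0$ as $\ell\to\infty$. Suppose moreover that
$\Y\subset\overline B(0,R)$ and $q(x)\le A(1+|x|)^{-d-3}$. Then, for all
$\ell\ge3$,
\begin{equation}\label{eq:macro}
 \mathcal W_q(\ell)^2\le C\bigl(e^{-\ell/2}+\eta_\ell\bigr),\qquad
 \widetilde{\mathcal W}_q(\ell)^2\le C\bigl(\ell e^{-\ell}+\eta_\ell\bigr),
\end{equation}
where $C$ depends only on $d$, $R$, and $A$. In particular,
$\mathcal W_q(\ell)=O(e^{-\ell/4})$ if $\log(1/\kappa(r))=O(1/r)$ as $r\to0$,
and $\widetilde{\mathcal W}_q(\ell)=O(\sqrt\ell\,e^{-\ell/2})$ under
\textup{(M)}.
\end{corollary}

The decay assumption holds for Gaussian laws, for each $\rho_\sigma$, and for
the Gaussian-tube laws of \cite{BHLZ}, which are mixtures of $\rho_\sigma$ over
a compact range of $\sigma>0$. Condition (L) is not required.

\begin{remark}[Large training sets]
For the uniform law on $N$ points, $\kappa\ge1/N$, and \eqref{eq:macro} becomes
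\[
 \mathcal W_q(\ell)^2\le C\bigl(e^{-\ell/2}+e^{-\ell}\log N\bigr),\qquad
 \widetilde{\mathcal W}_q(\ell)^2\le Ce^{-\ell}(\ell+\log N).
\]
The proof of \cite[Corollary~3.3]{BHLZ} gives a factor $N(N-1)$ in front of
$e^{-\ell/2}$, and needs the noise to be smaller than the least distance
between samples. The bounds above need no separation, although their constant
depends on the dimension.
\end{remark}

The term $e^{-\ell/2}$ in \eqref{eq:macro} is attained by the two-site example
of \cite{BHLZ}. The remaining rates, and the exceptional set, are also
unavoidable.

\begin{proposition}[Optimality]\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $d=1$, $\mu=\frac12\delta_0+\frac12\operatorname{Unif}[0,1]$, and
$K=[0,1]$. The hypotheses of Theorem~\ref{thm:main}\textup{(iii)} hold, and the
left side of \eqref{eq:tame} is at least $c\sqrt\ell\,e^{-\ell/2}$ for some
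$c>0$ and all large $\ell$.

\item Let $d=1$, $q=\gamma_1$, and $\mu=\frac12\delta_{-1}+\frac12\nu$. If
$\nu=\operatorname{Unif}[1,2]$, put $a_\ell=\ell e^{-\ell}$. If
$\nu([1,1+r])=\exp(1-r^{-\beta})$ for $0<r\le1$, with $\beta>0$, put
$a_\ell=e^{-\ell/(1+\beta)}$; in this case $\log(1/\kappa(r))=O(r^{-\beta})$.
In both cases, for large $\ell$,
\[
 \eta_\ell\le Ca_\ell,\qquad
 \min\bigl\{\mathcal W_q(\ell)^2,\widetilde{\mathcal W}_q(\ell)^2\bigr\}
 \ge ca_\ell .
\]

\item There is an absolutely continuous law with support
$\Y=[0,1]\times[-1,1]$ such that, for $x=(-1,0)$ and every $\ell\ge3$, the
trajectory $Z^{\ell,x}$ has no limit and $\sup_s|Z^{\ell,x}_s-F_s(x)|\ge1$.
\end{enumerate}
\end{proposition}

In (c) the support is convex, so $\Sigma=\emptyset$ and (L) holds. Thus the set
in Theorem~\ref{thm:main}(ii) can be nonempty for all $\ell$, and (M) cannot be
omitted from part (iii).

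\section{Proofs of the main results}\label{sec:proofs}

We first prove the correspondence and four lemmas. The action bound of
Lemma~\ref{lem:action} yields parts (i) and (ii) of the theorem, and
Lemma~\ref{lem:spread} converts it into Wasserstein rates.
Lemma~\ref{lem:length} is needed only for tame data.

\subsection{The correspondence and the posterior}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
As functions of $s$, we have $\dot t=(1-t)/2$ and $\dot\sigma=-\sigma/(2t)$.
Also $\bar y^F_t(tz)=\bar y_\sigma(z)$. Therefore
\[
 \frac{\dd}{\dd s}(tz_\sigma)
 =\frac{1-t}2z_\sigma-\frac12\bigl(z_\sigma-\bar y_\sigma(z_\sigma)\bigr)
 =\frac12\bigl(\bar y^F_t(tz_\sigma)-tz_\sigma\bigr),
\]
and $Z_s^{\ell,x}=tz_\sigma$ by uniqueness. Identity \eqref{eq:corr} follows
from $t\sigma/\eps=e^{-s/2}t_\ell$ and $t-e^{-s/2}t_\ell=1-e^{-s/2}$. Finally,
by \eqref{eq:restart}, the left side of \eqref{eq:corr} equals
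\[
 \frac12\int_0^se^{-(s-u)/2}
 \bigl(\bar y^F_{t_{\ell+u}}(Z_u^{\ell,x})-p\bigr)\,\dd u,
\]
and $\bar y^F_t$ takes its values in $\conv\Y$.
\end{proof}

The next lemma is a quantitative form of the Laplace and dissipation estimates
of \cite{LZ26}.

\begin{lemma}[Posterior estimates]\label{lem:post}
For all $\sigma>0$ and $z\in\R^d$,
\begin{equation}\label{eq:post}
 \Phi(z)\le\int|z-y|^2\,\pi_{\sigma,z}(\dd y)\le\Phi_\sigma(z)
 \le\Phi(z)+2\bigl(1+\dist(z,\Y)\bigr)\bigl(\eta(\sigma)-\sigma^2\bigr).
\end{equation}
Along \eqref{eq:log}, the function $f(\tau)=\Phi_\sigma(\zeta(\tau))$ satisfies
$\dot f\le-2|\dot\zeta|^2$.
\end{lemma}

\begin{proof}
The first inequality is clear. The second says that the relative entropy of
$\pi_{\sigma,z}$ with respect to $\mu$ is nonnegative. For the third, restrict
the integral in \eqref{eq:density} to the ball of radius $r\le1$ around a
nearest point of $z$. This gives
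$\Phi_\sigma(z)\le(\dist(z,\Y)+r)^2+2\sigma^2\log(1/\kappa(r))$. Use $r^2\le r$
and minimize in $r$. Differentiation of \eqref{eq:density} gives
\[
 \nabla\Phi_\sigma(z)=2\bigl(z-\bar y_\sigma(z)\bigr),\qquad
 \sigma\partial_\sigma\Phi_\sigma(z)
 =2\Phi_\sigma(z)-2\int|z-y|^2\,\pi_{\sigma,z}(\dd y)\ge0 .
\]
Hence $\dot f=-2|\dot\zeta|^2-\sigma\partial_\sigma\Phi_\sigma(\zeta)
\le-2|\dot\zeta|^2$.
\end{proof}

\subsection{The kinetic action}
For the solution of \eqref{eq:pf}, define
\[
 \A(\xi)=\eps\int_0^\eps|v_\sigma(z_\sigma)|^2\,\dd\sigma\in[0,\infty].
\]
With this normalization, a segment traversed at constant speed has action equal
to its squared length.

\begin{lemma}[Nearly critical exponential moment]\label{lem:action}
For $0<\eps<1$,
\begin{equation}\label{eq:action}
 \int_{\R^d}\exp\Bigl(\frac{(1-\eps^2)\A(\xi)-\Phi_\eps(\xi)}{2\eps^2}\Bigr)
 \dd\xi\le(2\pi)^{d/2}.
\end{equation}
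For almost every $\xi$, the limit $z_0=\lim_{\sigma\to0}z_\sigma$ exists, lies
in $\Y$, and
\begin{equation}\label{eq:pyth}
 |\xi-z_0|^2+4\sup_{0\le\sigma\le\eps}
 \Bigl|z_\sigma-z_0-\frac\sigma\eps(\xi-z_0)\Bigr|^2\le\A(\xi).
\end{equation}
\end{lemma}

\begin{proof}
\leavevmode\par\smallskip\noindent
\textbf{Step 1: The moment bound.}
Let $\xi\sim\rho_\eps$ and $0<\alpha<1$. Since $z_\sigma\sim\rho_\sigma$, the
vector $v_\sigma(z_\sigma)$ has the law of $\E[G\mid D+\sigma G]$. Apply
Jensen's inequality first to the average in $\sigma$ and then to the
conditional expectation:
\[
 \E\exp\Bigl(\frac{\alpha\A(\xi)}{2\eps^2}\Bigr)
 \le\frac1\eps\int_0^\eps\E\,e^{\alpha|v_\sigma(z_\sigma)|^2/2}\,\dd\sigma
 \le\E\,e^{\alpha|G|^2/2}=(1-\alpha)^{-d/2}.
\]
Take $\alpha=1-\eps^2$ and insert the density \eqref{eq:density}. The factors
$\eps^{-d}$ on the two sides cancel, which leaves \eqref{eq:action}.

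\medskip\noindent
\textbf{Step 2: Endpoints and straightness.}
By \eqref{eq:action}, $\A(\xi)<\infty$ for almost every $\xi$. For these $\xi$
the path has finite length, so $z_0$ exists. If $\xi\sim\rho_\eps$, then
$z_0\sim\mu$, because $\rho_\sigma\to\mu$ weakly. As $\rho_\eps>0$, this gives
$z_0\in\Y$ for almost every $\xi$, as in \cite[Theorem~3.7(i)]{LZ25}.

Put $w(a)=v_a(z_a)-(\xi-z_0)/\eps$ for $0<a<\eps$. This function has mean zero,
so $\A(\xi)=|\xi-z_0|^2+\eps\int_0^\eps|w|^2$. For the same reason,
\[
 z_\sigma-z_0-\frac\sigma\eps(\xi-z_0)
 =\int_0^\eps\Bigl(\mathbf1_{[0,\sigma]}(a)-\frac\sigma\eps\Bigr)w(a)\,\dd a .
\]
By the Cauchy--Schwarz inequality, the squared norm of this vector is at most
$\sigma(1-\sigma/\eps)\int_0^\eps|w|^2\le\frac\eps4\int_0^\eps|w|^2$. This
proves \eqref{eq:pyth}.
\end{proof}

\subsection{Almost nearest points}
For $x\notin\Sigma$ and $r>0$, set
\[
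 \omega(x,r)=\max\bigl\{|y-P(x)|:\ y\in\Y,\ |x-y|^2\le\Phi(x)+r\bigr\}.
\]
Call the points $y$ in this maximum \emph{admissible}. The function $\omega$ is
nondecreasing in $r$ and upper semicontinuous in $x$ on $\R^d\setminus\Sigma$.
The following estimate replaces the volume bound for a layer around the Voronoi
interfaces used in \cite{BHLZ}.

\begin{lemma}[Mean-square spread]\label{lem:spread}
For every compact $\Y$ and all $L,r>0$,
\[
 \int_{[-L,L]^d}\omega(x,r)^2\,\dd x\le2d\,D_\Y(2L)^{d-1}r .
\]
\end{lemma}

\begin{proof}
Let $\omega_i(x)$ be the maximum of $|y_i-P(x)_i|$ over admissible $y$, where
the index denotes the $i$th coordinate. Then $\omega^2\le\sum_i\omega_i^2$. By
Fubini's theorem it suffices to show that
\begin{equation}\label{eq:line}
 \int_\R\omega_i(x(a))^2\,\dd a\le2D_\Y r
\end{equation}
on each line $x(a)=x^0+ae_i$ that meets $\Sigma$ in a set of length zero.

The function $h(a)=\psi(x(a))$ is convex, and $h'(a)=P(x(a))_i$ whenever
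$x(a)\notin\Sigma$. Let $J=[\min_\Y y_i,\max_\Y y_i]$, an interval of length at
most $D_\Y$. For $j\in J$, put
\[
 S_j=\bigl\{a\in\R:\ h(b)\ge h(a)+j(b-a)-r/2\ \text{ for all }b\in\R\bigr\}.
\]
If $S_j$ is nonempty, it is the interval on which the convex function
$h(a)-ja$ is within $r/2$ of its infimum. The total variation of this function
on $S_j$ is at most $r$, that is, $\int_{S_j}|h'(a)-j|\,\dd a\le r$.

Fix $a$ with $x(a)\notin\Sigma$, and let $y$ be admissible at $x(a)$. Then
$\langle x(a),y\rangle-|y|^2/2\ge h(a)-r/2$. The formula for $\psi$ as a
maximum now shows that $a\in S_{y_i}$. Convexity gives $a\in S_{h'(a)}$. The
inequalities defining $S_j$ are affine in $j$, so $a\in S_j$ for all $j$
between $h'(a)$ and $y_i$. Consequently,
\[
 \tfrac12\,\omega_i(x(a))^2\le\int_J\mathbf1_{S_j}(a)\,|h'(a)-j|\,\dd j .
\]
Integrating in $a$ and exchanging the integrals gives \eqref{eq:line}.
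\end{proof}

\subsection{Remaining length near a tame support}

\begin{lemma}[Length estimate]\label{lem:length}
Assume \textup{(M)} and \textup{(L)}. There are $\sigma_0,f_0,C>0$, depending
only on $\mu$, with the following property. If a solution of \eqref{eq:pf}
satisfies $f_*:=\Phi_{\sigma_*}(z_{\sigma_*})\le f_0$ at some
$\sigma_*\le\sigma_0$, then the path $(z_\sigma)_{0<\sigma\le\sigma_*}$ has
length at most
\[
 Cf_*^{1-\theta}+C\sigma_*\sqrt{\log(1/\sigma_*)} .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:log} at times with $\sigma\le\sigma_*$, and write
$\bar y=\bar y_\sigma(\zeta)$ and $\delta=2\eta(\sigma)$. Choose $f_0\le1$ and
$\sigma_0\le1/3$ so small that $\delta\le1$ and
$(\sqrt{f_0}+\sqrt\delta)^2\le r_0$ at these times. By Lemma~\ref{lem:post},
$\Phi(\zeta)\le f\le f_0$ and $f\le\Phi(\zeta)+2\delta$. Also $f>0$, since
$\mu$ is not a Dirac mass.

For $y\in\Y$ and $z\in\R^d$, we have
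$\psi(z)\ge\langle y,z-\zeta\rangle+\frac12|\zeta|^2-\frac12|\zeta-y|^2$.
Averaging with respect to $\pi_{\sigma,\zeta}$ and using \eqref{eq:post} gives
\begin{equation}\label{eq:approxsub}
 \psi(z)\ge\psi(\zeta)+\langle\bar y,z-\zeta\rangle-\delta .
\end{equation}
Let $z'$ minimize $\psi(z)-\langle\bar y,z\rangle+\frac12|z-\zeta|^2$. Then
$y'=\bar y+\zeta-z'$ belongs to $\partial\psi(z')$, so
$\psi(\zeta)\ge\psi(z')+\langle y',\zeta-z'\rangle$. Adding
\eqref{eq:approxsub} at $z=z'$ yields $|z'-\zeta|^2\le\delta$. In particular
$\Phi(z')\le r_0$. Since $z'-y'=-\dot\zeta+2(z'-\zeta)$, condition (L) gives
\[
 c\,\Phi(z')^\theta\le2|z'-y'|\le2|\dot\zeta|+4\sqrt\delta .
\]
Moreover $f\le\Phi(\zeta)+2\delta\le2\Phi(z')+4\delta$, and
$\delta^\theta\le\sqrt\delta$. Hence $f^\theta\le C(|\dot\zeta|+\sqrt\delta)$.
Distinguishing the cases $|\dot\zeta|\le\sqrt\delta$ and
$|\dot\zeta|>\sqrt\delta$, we obtain
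\[
 |\dot\zeta|\le\sqrt\delta+2Cf^{-\theta}|\dot\zeta|^2
 \le\sqrt\delta-Cf^{-\theta}\dot f .
\]
Integrate in $\tau$, using \eqref{eq:etaM} for the first term.
\end{proof}

\subsection{The theorem and its microscopic and macroscopic consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\leavevmode\par\smallskip\noindent
\textbf{Step 1: Nearly minimal action.}
By \eqref{eq:action} and Markov's inequality, the set of $\xi$ with
$(1-\eps^2)\A(\xi)>\Phi_\eps(\xi)+r$ has volume at most
$(2\pi)^{d/2}e^{-r/(2\eps^2)}$. Add to it the null set excluded in
Lemma~\ref{lem:action}, and let $E_{\ell,r}$ be the image of the union under
$\xi\mapsto t_\ell\xi$. The volume bound follows from $t_\ell<1$ and
$\eps^2\le2e^{-\ell}$. For $x\notin E_{\ell,r}$, \eqref{eq:post} gives
\[
 (1-\eps^2)\bigl(\A(\xi)-\Phi(\xi)\bigr)
 \le\eps^2\Phi(\xi)+\Phi_\eps(\xi)-\Phi(\xi)+r
 \le2\bigl(1+\dist(\xi,\Y)\bigr)^2\eta_\ell+r .
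\]
Here $1-\eps^2\ge1/2$, and $y^*=z_0$ by Proposition~\ref{prop:corr}. Combining
this bound with \eqref{eq:pyth}, and with \eqref{eq:corr} for $p=z_0$, proves
(i).

\medskip\noindent
\textbf{Step 2: Comparison with the reference paths.}
Let $\Delta(x)$ be the right side of \eqref{eq:straight}. For fixed $y\in\Y$,
the function $|x-y|^2-\Phi(x)=\max_{y'\in\Y}(|x-y|^2-|x-y'|^2)$ is
$2D_\Y$-Lipschitz in $x$. As $|\xi-x|=\eps|x|$, part (i) implies, for
$x\notin E_{\ell,r}$,
\begin{align}
 \sup_s|Z_s^{\ell,x}-F_s(x)|
 &\le\tfrac12\sqrt{\Delta(x)}+\omega\bigl(x,\Delta(x)+2D_\Y\eps|x|\bigr)
 &&\text{if }x\notin\Sigma,\label{eq:cmp1}\\
 \sup_s|Z_s^{\ell,x}-F^\ell_s(x)|
 &\le\tfrac12\sqrt{\Delta(x)}+\omega\bigl(\xi,\Delta(x)\bigr)
 &&\text{if }\xi\notin\Sigma.\label{eq:cmp2}
\end{align}
Let $K$ be as in (ii). Then $\sup_K\omega(\cdot,r)\to0$ as $r\to0$. Indeed,
suppose that $x_n\to x$ in $K$, $r_n\to0$, and $y_n$ is admissible for
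$(x_n,r_n)$. Every limit point of $(y_n)$ is nearest to $x$, so
$y_n\to P(x)=\lim P(x_n)$. Fix $r$ with
$\frac12\sqrt{3r}+\sup_K\omega(\cdot,3r)\le\delta$. For large $\ell$ we have
$\Delta(x)+2D_\Y\eps|x|\le3r$ on $K$. By \eqref{eq:cmp1}, the set in (ii) is
then contained in $E_{\ell,r}$. This proves (ii), with $c=r/4$.

\medskip\noindent
\textbf{Step 3: Geometry of the rays through $K$.}
We turn to (iii). In Steps 3--5, constants depend on $K$ and $\mu$ only. Choose
$r>0$ with $2r<\dist(K,\Sigma)$, and let $K'$ be the closed $r$-neighborhood of
$K$. We use the following result of Federer \cite[Theorem~4.8(6)]{federer}. If
$p\in\Y$, $n\in\R^d$, and
\[
 a^*=\sup\{a:\ p\text{ is the unique nearest point of }p+an\}
\]
is positive and finite, then $p+a^*n\in\overline\Sigma$. For
$x'\in K'\setminus\Y$, $p=P(x')$, and $n=x'-p$, it gives $(a^*-1)|n|>r$. Thus
there is $\lambda\in(0,1)$, independent of $x'$, such that $p$ is nearest to
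$p+n/\lambda$. Expanding the squares, we find
\begin{equation}\label{eq:ball}
 2\langle x'-P(x'),y-P(x')\rangle\le\lambda|y-P(x')|^2
 \qquad(x'\in K',\ y\in\Y).
\end{equation}
For $x'\in\Y$ this inequality is trivial.

Take $x',x''\in K'$. Adding \eqref{eq:ball} for the pairs $(x',P(x''))$ and
$(x'',P(x'))$ gives
\[
 \langle x'-x'',P(x')-P(x'')\rangle\ge(1-\lambda)|P(x')-P(x'')|^2 .
\]
Set $H_\tau(x')=e^{-\tau}x'+(1-e^{-\tau})P(x')$. Taking the scalar product of
$H_\tau(x')-H_\tau(x'')$ with $x'-x''$, and then with $P(x')-P(x'')$, we obtain
for all $\tau\ge0$
\begin{equation}\label{eq:inverse}
 \max\bigl\{e^{-\tau}|x'-x''|,\ (1-\lambda)|P(x')-P(x'')|\bigr\}
 \le|H_\tau(x')-H_\tau(x'')| .
\end{equation}

\medskip\noindent
\textbf{Step 4: Slow drift across the rays.}
Let $x\in K$, and let $\zeta$ solve \eqref{eq:log} with $\zeta(0)=\xi$. We
label $\zeta(\tau)$ by the starting point of the reference path that passes
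through it at time $\tau$. Precisely, let $\Xi(\tau)$ be the minimizer of the
strongly convex function
\[
 z\longmapsto\tfrac12e^{-\tau}|z|^2+(1-e^{-\tau})\psi(z)
 -\langle\zeta(\tau),z\rangle .
\]
It is continuous in $\tau$, and $\Xi(0)=\xi$ lies in the interior of $K'$ for
large $\ell$. Put $\tau_*=\ell/(1-\theta)$, and let $\tau_1\le\tau_*$ be
maximal with $\Xi([0,\tau_1])\subset K'$. On $[0,\tau_1]$ the optimality
condition reads $\zeta(\tau)=H_\tau(\Xi(\tau))$. With $p(\tau)=P(\Xi(\tau))$,
this means $\zeta-p=e^{-\tau}(\Xi-p)$.

Let $V=\int|y-p|^2\,\pi_{\sigma,\zeta}(\dd y)$. By \eqref{eq:post},
$\int|\zeta-y|^2\,\pi_{\sigma,\zeta}(\dd y)\le|\zeta-p|^2+C\eta(\sigma)$.
Expanding the left side and using \eqref{eq:ball} at $x'=\Xi$, we get
\[
 V\le2\langle\zeta-p,\bar y_\sigma(\zeta)-p\rangle+C\eta(\sigma)
 \le\lambda V+C\eta(\sigma).
\]
By \eqref{eq:etaM}, it follows that
\[
 |\bar y_\sigma(\zeta)-p|\le\sqrt V\le
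 b(\tau):=C\eps e^{-\tau}\sqrt{\ell+\tau}.
\]
For $\tau<\tau_1$ and $h\downarrow0$, equation \eqref{eq:log} gives
\begin{align*}
 H_{\tau+h}(\Xi(\tau+h))-H_{\tau+h}(\Xi(\tau))
 &=\zeta(\tau+h)-p(\tau)-e^{-h}\bigl(\zeta(\tau)-p(\tau)\bigr)\\
 &=h\bigl(\bar y_\sigma(\zeta(\tau))-p(\tau)\bigr)+o(h).
\end{align*}
Hence, by \eqref{eq:inverse}, at every $\tau\in[0,\tau_1)$,
\[
 \limsup_{h\downarrow0}\frac{|\Xi(\tau+h)-\Xi(\tau)|}h\le e^\tau b(\tau),
 \qquad
 \limsup_{h\downarrow0}\frac{|p(\tau+h)-p(\tau)|}h\le\frac{b(\tau)}{1-\lambda}.
\]
The functions $\Xi$, $p$, and $b$ are continuous, so these bounds on Dini
derivatives can be integrated. Initially $|\xi-x|\le C\eps$, and
$|P(\xi)-P(x)|\le C\eps$ by \eqref{eq:inverse} with $\tau=0$. Therefore
\begin{equation}\label{eq:drift}
 |\Xi(\tau)-x|\le C\eps(1+\tau)\sqrt{\ell+\tau},\qquad
 |p(\tau)-P(x)|\le C\eps\sqrt\ell\qquad(0\le\tau\le\tau_1).
\end{equation}
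The first bound is at most $C\eps\ell^{3/2}$, which is less than $r$ for large
$\ell$. Thus $\Xi(\tau_1)$ is interior to $K'$, and $\tau_1=\tau_*$. Since
$\zeta-H_\tau(x)=e^{-\tau}(\Xi-x)+(1-e^{-\tau})(p-P(x))$, \eqref{eq:drift}
gives
\begin{equation}\label{eq:window}
 |\zeta(\tau)-H_\tau(x)|\le C\eps\sqrt\ell\qquad(0\le\tau\le\tau_*).
\end{equation}

\medskip\noindent
\textbf{Step 5: The remaining times.}
At $\sigma_*=\eps e^{-\tau_*}$, \eqref{eq:post} and \eqref{eq:etaM} give
\[
 \Phi_{\sigma_*}(\zeta(\tau_*))
 \le|\zeta(\tau_*)-p(\tau_*)|^2+C\eta(\sigma_*)\le Ce^{-2\tau_*}.
\]
Since $(1-\theta)\tau_*=\ell$ and $\tau_*\ge2\ell$, Lemma~\ref{lem:length}
shows that $\zeta$ travels a distance at most $Ce^{-2\ell}$ after time
$\tau_*$. The same is true of $H_\tau(x)$. So \eqref{eq:window} holds for all
$\tau\ge0$, with a larger constant. Finally, \eqref{eq:corr} with $p=P(x)$
reads
\[
 Z_s^{\ell,x}-F_s(x)=t\bigl(\zeta(\tau)-H_\tau(x)-e^{-\tau}\eps x\bigr),
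\]
and (iii) follows.

\medskip\noindent
\textbf{Step 6: Isolated points.}
In (iv), the set $P(K)$ is compact and discrete, hence finite. Splitting $K$
into finitely many compact pieces, we may assume that $P\equiv p$ on $K$. The
set $\Y\setminus\{p\}$ is compact, and $\mu(\{p\})>0$. The function
\[
 g(z)=\min_{y\in\Y\setminus\{p\}}\bigl(|z-y|^2-|z-p|^2\bigr)
\]
is concave and Lipschitz, with $g(p)>0$ and $\min_Kg=g_K>0$. Comparing each
Gaussian weight with that of $p$ gives
$|\bar y_\sigma(z)-p|\le Ce^{-g(z)/(2\sigma^2)}$.

Put $\Xi(\tau)=p+e^\tau(\zeta(\tau)-p)$, so that
$\dot\Xi=e^\tau(\bar y_\sigma(\zeta)-p)$. By concavity,
$g(\zeta)\ge e^{-\tau}g(\Xi)$. Fix $c<c'<g_K/2$. For large $\ell$, we have
$g(\Xi)\ge2c'$ as long as $|\Xi-\xi|\le\eps$, and during that time
\[
 |\Xi(\tau)-\xi|\le C\int_0^\infty e^u\exp(-c'e^u/\eps^2)\,\dd u
 =\frac{C\eps^2}{c'}\,e^{-c'/\eps^2}.
\]
The right side is less than $\eps$ for large $\ell$, so the bound persists for
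all $\tau$. By \eqref{eq:corr}, $Z_s^{\ell,x}-F_s(x)=te^{-\tau}(\Xi(\tau)-\xi)$.
The upper bound in (iv) follows from $\eps^2e^\ell\to1$.

Now let $\Y=\{p,y\}$, and take $x\in K$ at which the minimum $g_K$ is attained,
with $P(x)=p$. Then $\dot\Xi=e^\tau\pi_{\sigma,\zeta}(\{y\})(y-p)$ has a fixed
direction. For $0\le\tau\le\eps$ we have $\zeta=x+O(\eps)$ and
$\sigma=\eps(1+O(\eps))$, so
$\pi_{\sigma,\zeta}(\{y\})\ge\exp(-(g_K+o(1))e^\ell/2)$. Integration over this
interval gives a lower bound of the same form for $|\Xi(\eps)-\xi|$. This
excludes $c>g_K/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:micro}]
View the trajectory as a restart at $\ell=3$. By Proposition~\ref{prop:corr},
there are $\sigma_n\to0$ with $z_{\sigma_n}\to y\in\Y$. Then
$\Phi_{\sigma_n}(z_{\sigma_n})\to0$ by \eqref{eq:post}, and
Lemma~\ref{lem:length} shows that the path has finite length near $\sigma=0$.
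\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:macro}]
\leavevmode\par\smallskip\noindent
\textbf{Step 1: Convergence.}
Let $e_\ell(x)$ and $\tilde e_\ell(x)$ be the left sides of \eqref{eq:cmp1} and
\eqref{eq:cmp2}. Both are at most $D_\Y$ by Proposition~\ref{prop:corr}.
Coupling through the starting state gives
\[
 \mathcal W_q(\ell)^2\le\int e_\ell^2\,\dd q,\qquad
 \widetilde{\mathcal W}_q(\ell)^2\le\int\tilde e_\ell^{\,2}\,\dd q .
\]
Given $\delta>0$, choose a compact $K\subset\R^d\setminus\Sigma$ with
$q(K)\ge1-\delta$. Theorem~\ref{thm:main}(ii) and the absolute continuity of
$q$ give $\limsup_\ell\int e_\ell^2\,\dd q\le\delta^2+D_\Y^2\delta$. Thus
$\mathcal W_q(\ell)\to0$.

\medskip\noindent
\textbf{Step 2: A weighted form of Lemma~\ref{lem:spread}.}
From now on, constants depend only on $d$, $R$, and $A$. Split $\R^d$ into the
shells $2^j\le1+|x|<2^{j+1}$, $j\ge0$. For every $a>0$, Lemma~\ref{lem:spread}
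gives
\begin{equation}\label{eq:weighted}
 \int_{\R^d}\frac{\omega\bigl(x,a(1+|x|)^2\bigr)^2}{(1+|x|)^{d+3}}\,\dd x
 \le C\sum_{j\ge0}2^{-j(d+3)}\,2^{j(d-1)}\,4^ja\le Ca .
\end{equation}

\medskip\noindent
\textbf{Step 3: Rates.}
Take $r=4\ell e^{-\ell}$ in Theorem~\ref{thm:main}(i). Then
$q(E_{\ell,r})\le Ce^{-\ell}$, so this set contributes at most $Ce^{-\ell}$ to
each integral in Step~1. Moreover,
\begin{align*}
 \Delta(x)&\le C(\ell e^{-\ell}+\eta_\ell)(1+|x|)^2,\\
 \Delta(x)+2D_\Y\eps|x|&\le C(e^{-\ell/2}+\eta_\ell)(1+|x|)^2 .
\end{align*}
The first estimate in \eqref{eq:macro} follows from \eqref{eq:cmp1} and
\eqref{eq:weighted}. The second follows from \eqref{eq:cmp2} and
\eqref{eq:weighted} after the change of variables $x=t_\ell\xi$, since
$|x|\le|\xi|\le2|x|$. If $\log(1/\kappa(r))=O(1/r)$, the radius $\eps$ in the
definition of $\eta$ gives $\eta_\ell=O(e^{-\ell/2})$. Under (M),
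$\eta_\ell=O(\ell e^{-\ell})$ by \eqref{eq:etaM}.
\end{proof}

\section{Endpoint allocation and optimality}\label{sec:examples}

This section proves Proposition~\ref{prop:sharp}. In all three examples, an
uneven distribution of mass moves the endpoint away from the nearest point.

\subsection{An atom competing with an interval}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(a) and (b)]
\leavevmode\par\smallskip\noindent
\textbf{Step 1: The basin of the atom.}
Let $\mu=\frac12\delta_b+\frac12\nu$ with $\nu$ supported in $[b,\infty)$. Let
$U_\sigma$ be the distribution function of $\rho_\sigma$, and put
$\bar\Psi(a)=\gamma_1((a,\infty))$. The scalar flow preserves order and
marginals, so $U_\sigma(z_\sigma)=U_\eps(\xi)$. If $z_0>b$, then
$\liminf_{\sigma\to0}U_\sigma(z_\sigma)\ge1/2$. By Lemma~\ref{lem:action},
almost every $\xi$ with $U_\eps(\xi)<1/2$ therefore has endpoint $b$. This
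covers almost every $\xi\le\xi_*$, provided that
\begin{equation}\label{eq:basin}
 \int\bar\Psi\Bigl(\frac{y-\xi_*}\eps\Bigr)\nu(\dd y)
 <\bar\Psi\Bigl(\frac{\xi_*-b}\eps\Bigr).
\end{equation}
Recall that $\bar\Psi(a)$ is comparable to $a^{-1}e^{-a^2/2}$ for $a\ge1$.

\medskip\noindent
\textbf{Step 2: Part (a).}
The support is convex and $\kappa(r)\ge r/2$, so the hypotheses hold. Take
$\xi_*=\eps\sqrt{\log(1/\eps)}$. The left side of \eqref{eq:basin} is at most
$\E(\xi_*+\eps G)_+\le\xi_*+\eps$. The right side is at least
$c\sqrt{\eps/\log(1/\eps)}$. So \eqref{eq:basin} holds for large $\ell$, and
almost every $x\in[0,t_\ell\xi_*]$ has endpoint $0$. As $F_s(x)=x$ on $K$, the
uniform error is at least $t_\ell\xi_*\ge c\sqrt\ell\,e^{-\ell/2}$.

\medskip\noindent
\textbf{Step 3: Part (b).}
For $0\le\xi_*\le1/2$ and $y\ge1$, we have
$(y-\xi_*)^2\ge(1-\xi_*)^2+(y-1)$. Thus, for an absolute constant $C$,
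\eqref{eq:basin} follows from
\begin{equation}\label{eq:basin2}
 C\int e^{-(y-1)/(2\eps^2)}\,\nu(\dd y)<e^{-2\xi_*/\eps^2}.
\end{equation}
For uniform $\nu$, the integral is at most $2\eps^2$, and \eqref{eq:basin2}
holds for large $\ell$ with $\xi_*=\frac12\eps^2\log(1/\eps)$. Condition (M)
gives $\eta_\ell\le Ca_\ell$.

In the second case put $h=\eps^{2/(1+\beta)}$, so that $h/\eps^2=h^{-\beta}$.
Splitting the integral at $y=1+h$ bounds it by $4\exp(-h^{-\beta}/2)$. Hence
\eqref{eq:basin2} holds for large $\ell$ with $\xi_*=h/8$. A ball of radius
$r\le1$ centered in $[1,2]$ contains a subinterval of $[1+r/2,2]$ of length
$r/2$. There the density of $\nu$ is at least $\beta\exp(-(2/r)^\beta)$. So
$\log(1/\kappa(r))\le Cr^{-\beta}$, and the radius $h$ gives
$\eta_\ell\le Ch\le Ca_\ell$.

In both cases $\xi_*\ge ca_\ell$. The tie is at the origin, so each of the two
reference endpoint laws gives mass $1/2$ to the point $-1$. The exact endpoint
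law gives it mass at least $1/2+\gamma_1([0,t_\ell\xi_*])$. Any coupling moves
this excess over a distance at least $2$, at a cost of at least $ca_\ell$. By
dominated convergence, the laws at elapsed time $s$ tend to the endpoint laws
in $W_2$. This proves the lower bounds.
\end{proof}

\subsection{An exceptional trajectory for a convex support}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}(c)]
We superpose measures whose supports leave thinner and thinner channels around
the horizontal axis. A trajectory on the axis slides toward the narrow end of
the channel that is visible at the current noise level.

\medskip\noindent
\textbf{Step 1: One channel.}
Let $Q=[0,1]\times[-1,1]$. For $n\ge1$ set $\alpha_n=10^{-n}$,
$b_n=(-1)^n\alpha_n$, and
\[
 Q_n=\{y\in Q:\ y_2^2\ge3\alpha_n-2b_ny_1\}.
\]
The threshold lies in $[\alpha_n,5\alpha_n]$, so the sets $Q_n$ increase and
their union is dense in $Q$. Let $T_n(z)$ be the point of $[0,1]$ nearest to
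$z+b_n$. For $y\in Q_n$,
\[
 |(z,0)-y|^2\ge(y_1-z-b_n)^2+3\alpha_n-2b_nz-b_n^2,
\]
with equality on the curved part of the boundary of $Q_n$. It follows that
\[
 |(z,0)-y|^2-\dist((z,0),Q_n)^2\ge(y_1-T_n(z))^2 .
\]
Consider any law with support $Q_n$. Integrate the last inequality against its
posterior and use \eqref{eq:post}. As $\sigma\to0$, the first coordinate of the
posterior mean at $(z,0)$ then tends to $T_n(z)$, uniformly for $z\in[-2,1]$.

\medskip\noindent
\textbf{Step 2: Choice of the weights.}
Let $\nu_n$ be the uniform law on $Q_n$, and $w_1=1$. Suppose that
$w_1,\dots,w_n>0$ have been chosen, and put $\mu^n=\sum_{j\le n}w_j\nu_j$. Its
support is $Q_n$, and posterior means do not depend on normalization. Choose
$\sigma_n\le1/n$ so that the error in Step~1 for $\mu^n$ is at most
$\alpha_n/4$ whenever $\sigma\le\sigma_n$. Set
$J_n=[\sigma_ne^{-6/\alpha_n},\sigma_n]$.

For $\sigma\in J_n$, $z\in[-2,1]$, and $y\in Q$, the Gaussian kernel lies
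between two positive constants. Hence there is $\delta_n\in(0,1]$ such that
adding to $\mu^n$ any measure on $Q$ of mass at most $\delta_n$ changes these
posterior means by at most $\alpha_n/4$. Put
$w_{n+1}=2^{-n}\min_{j\le n}\delta_j$. Then $\sum_{j>n}w_j\le\delta_n$ for every
$n$. Let $\mu$ be the normalization of $\sum_nw_n\nu_n$. It is absolutely
continuous, has support $Q$, and satisfies
\begin{equation}\label{eq:channel}
 |\bar y_\sigma(z,0)_1-T_n(z)|\le\alpha_n/2
 \qquad(\sigma\in J_n,\ z\in[-2,1]).
\end{equation}

\medskip\noindent
\textbf{Step 3: Oscillation.}
The law $\mu$ is symmetric in $y_2$, and $\bar y_\sigma\in Q$. So the solution
of \eqref{eq:log} from $\xi=(-1-\eps,0)$ stays in $[-2,1]\times\{0\}$. Let $n$
be so large that $\sigma_n\le\eps$. The noise level stays in $J_n$ for a
$\tau$-interval of length $6/\alpha_n$. If $n$ is even, \eqref{eq:channel}
gives $\dot\zeta_1\ge\alpha_n/2$ on this interval whenever
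$\zeta_1\le1-\alpha_n$. Hence $\zeta_1$ exceeds $1-\alpha_n$ at some time in
it. If $n$ is odd, then $\dot\zeta_1\le-\alpha_n/2$ whenever
$\zeta_1\ge\alpha_n$, so $\zeta_1<\alpha_n$ at some time in it. Consequently,
\[
 \limsup_{\tau\to\infty}\zeta_1(\tau)=1,\qquad
 \liminf_{\tau\to\infty}\zeta_1(\tau)\le0 .
\]
By Proposition~\ref{prop:corr}, the same holds for the first coordinate of
$Z^{\ell,x}_s$ as $s\to\infty$. Since $F_s(x)\to P(x)=(0,0)$, the proof is
complete.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Straight contraction toward the nearest point describes late restarts of flow
matching for every compactly supported law. The reason is that, off a set of
exponentially small volume, exact trajectories have almost the least action
needed to reach the support. This argument uses no separation between data
points and no regularity of the tie set.

The mass and the shape of the data enter in different places. The mass of small
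balls alone bounds the Wasserstein error, and the lower bound $e^{-C/r}$ marks
the threshold for the square-root rate. The shape of the support is used only
to remove the exceptional starting states, through a \L{}ojasiewicz inequality.
We have not determined whether that inequality can be dropped from
Theorem~\ref{thm:main}(iii). All results concern the exact field, and it remains
open which errors in a learned velocity preserve the action bound.

\end{document}
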